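\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zr}{z_{\rm ref}}
\newcommand{\step}[1]{\par\smallskip\textbf{\textit{Step #1:}}}

\begin{document}

\title{An exact trade-off condition for prescribed performance tracking of disturbed reentry vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which maneuvers the constant-speed yaw model of a reentry vehicle can track within a prescribed funnel and with bounded signals. The sufficient condition of Guo, Gu, Han, Guo and Berger is replaced by a weaker one: a path slower than the flight speed minus the drift bound must start at the initial position and fit into the funnel with positive clearance. If the disturbance bound of the deflection angle is positive, this condition is necessary as well. Under the condition, and for a reference known in advance, tracking is achieved by a static state feedback which uses neither the aerodynamic coefficients nor their signs. It is also achieved by a third-order linear controller which measures only the position and is tuned to bounds on the coefficients, disturbances and initial state. A self-tuning version needs no such tuning and maintains the funnel with bounded input, but it needs an additional binary signal to bound the attitude. Finally, for a positive drift bound and smooth references below the speed threshold, the best worst-case steady-state error under a large rudder limit $M$ is of exact order $M^{-1/3}$.
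\end{abstract}

\section{INTRODUCTION}

A maneuvering reentry vehicle (RV) has to stay close to its planned trajectory at all times, although its aerodynamic coefficients are poorly known and its motion is disturbed. Since its lateral speed is limited by its flight speed, not every combination of trajectory and error margin can be flown. Mission planning therefore has to decide which combinations are feasible, which sensors they require, and how much rudder they need.

Funnel control \cite{IRS02,survey} and prescribed performance control \cite{BR14} enforce error margins without a plant model. Unknown control directions are treated in \cite{BIR21,ZY19}, and a recent derivative-free design for higher relative degree is given in \cite{SB26}. Under input constraints one may widen the funnel during saturation \cite{B22,TB26}, or keep it fixed under sufficient feasibility conditions \cite{MJ23,DGB26}. The work \cite{DGB26} also computes the minimal input for a scalar second-order plant. These results do not settle the above questions for the RV. Its position is driven through a sine function, so the gain from the deflection angle to the output rate vanishes and changes sign. Moreover, nonsmooth disturbances act on every state.

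The closest work is that of Guo, Gu, Han, Guo and Berger \cite{Guo}, who identified the trade-off between reference and funnel for this model. Their Theorem~1 concerns a full state feedback, a reference $\zr$ with four bounded derivatives and an unconstrained rudder. It assumes that
\begin{equation}\label{old}
\frac{|\dot\rho(t)|}{V}+\bar\rho_1(t)+\frac{D_0}{V}+\frac{1+V}{V}\,|\dot z_{\rm ref}(t)|\le\mu_0<1\qquad(t\ge0),
\end{equation}
where $V$ is the flight speed, $D_0$ bounds the drift of the position, $\rho$ is the funnel boundary and $\bar\rho_1>0$ is an auxiliary boundary. Condition \eqref{old} forces $|\dot z_{\rm ref}|<1$, however large $V$ is, and it fails in the simulation of \cite{Guo}. Relaxing it and including input constraints are the two problems left open there.

The present paper makes the following contributions.
\begin{itemize}
\item We replace \eqref{old} by a weaker condition which is sufficient for tracking, and necessary whenever the deflection angle is subject to disturbances. Sufficiency is realized by a static funnel controller which needs no reference derivatives, no control directions and no large design parameter (Theorem~\ref{thm:main}).
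\item Under the same condition, we show that position measurements suffice. A linear controller works if bounds on the data are known (Theorem~\ref{thm:lin}). Without them, a switching controller keeps the funnel with bounded input, and bounds the attitude if one binary signal is added (Theorem~\ref{thm:switch}). Some additional signal is unavoidable for deterministic controllers (Proposition~\ref{prop:no}).
\item For large rudder limits $M$ we give an explicit error bound of order $M^{-1/3}$. If $D_0>0$ and $\dot z_{\rm ref}$ is uniformly continuous, no controller attains a better order (Theorem~\ref{thm:sat}).
\end{itemize}

Section~\ref{sec:problem} introduces the model, the new condition and the objective. Section~\ref{sec:funnel} contains the funnel controller and the main theorem. Position feedback is studied in Section~\ref{sec:position} and input constraints in Section~\ref{sec:sat}. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes.

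\section{PROBLEM FORMULATION}\label{sec:problem}

\subsection{RV Dynamics}

We use the yaw channel model of \cite{Guo},
\begin{equation}\label{plant}
\begin{aligned}
\dot y_0&=-V\sin y_1+\Delta_0(t),\\
\dot y_1&=-c_1-c_2y_2+\Delta_1(t),\\
\dot y_2&=y_3+c_1+c_2y_2+\Delta_2(t)-\Delta_1(t),\\
\dot y_3&=c_3+c_4y_2+c_5u+\Delta_3(t).
\end{aligned}
\end{equation}
Here $y_0$ is the position ($z_h$ in \cite{Guo}), $y_1$ the deflection angle, $y_2$ the sideslip angle, $y_3$ the yaw rate and $u$ the rudder angle. The yaw angle is $y_1+y_2$, and the real constants $c_i$ collect the aerodynamic data. Solutions are locally absolutely continuous, and relations involving derivatives hold almost everywhere. We write $x^+=\max\{x,0\}$.

\begin{assumption}\label{as:plant}
We have $V>0$ and $c_2c_5\ne0$. The disturbances are measurable with $\|\Delta_i\|_\infty\le D_i<\infty$ $(i=0,1,2,3)$. Such disturbances are called admissible.
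\end{assumption}

If $c_2c_5=0$, then the rudder has no influence on the position.

\subsection{Funnel Boundary and Trade-off Condition}

\begin{assumption}\label{as:ref}
The reference $\zr$ and the funnel boundary $\rho$ are continuous on $[0,\infty)$ and known in advance, and $0<\inf\rho\le\sup\rho<\infty$.
\end{assumption}

This includes the time-triggered non-monotonic boundaries of \cite{Guo}. We say that the \emph{trade-off condition} holds if there exist $L\in[0,V-D_0)$ and $\delta>0$ such that, for all $s,t\ge0$,
\begin{equation}\label{T}
\begin{aligned}
|\zr(t)-\zr(s)|&\le L|t-s|+\rho(t)+\rho(s)-2\delta,\\
|\zr(t)-y_0(0)|&\le Lt+\rho(t)-\delta.
\end{aligned}
\end{equation}
Its geometric meaning follows from McShane's extension formula \cite{McS}.

\begin{lemma}\label{lem:path}
Let $L\ge0$ and $\delta>0$. Then \eqref{T} holds if, and only if, there is an $L$-Lipschitz function $r$ with $r(0)=y_0(0)$ and $|r-\zr|\le\rho-\delta$.
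\end{lemma}

\begin{proof}
Given $r$, the triangle inequality yields \eqref{T}. Conversely, put
\[
r(t)=\min\Big\{y_0(0)+Lt,\ \inf_{s\ge0}\big(\zr(s)+\rho(s)-\delta+L|t-s|\big)\Big\}.
\]
All functions of $t$ on the right are $L$-Lipschitz and, by \eqref{T}, at least $\zr-\rho+\delta$. Hence the same holds for $r$. The choice $s=t$ gives $r\le\zr+\rho-\delta$, and the second line of \eqref{T} gives $r(0)=y_0(0)$.
\end{proof}

We call any such $r$ a \emph{guide path}. With $e=y_0-r$ and $d=\Delta_0-\dot r$ we have
\begin{equation}\label{edot}
\dot e=-V\sin y_1+d,\qquad e(0)=0,\qquad |d|\le\mu V,\qquad \mu:=\frac{L+D_0}{V}<1 .
\end{equation}

\subsection{Control Objective}

For a given initial state we require the following.
\begin{itemize}
\item[(O1)] The solution exists on $[0,\infty)$ and $\sup_{t\ge0}|y_0(t)-\zr(t)|/\rho(t)<1$.
\item[(O2)] The signals $u,y_1,y_2,y_3$ are bounded.
\end{itemize}
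Under (O1), $y_0$ is bounded whenever $\zr$ is. For a guide path, $\sup|e|<\delta$ implies (O1), because $\rho$ is bounded.

\section{FUNNEL CONTROLLER DESIGN}\label{sec:funnel}

\subsection{Control Law}

Let $r$ be a guide path. Choose bounded Lipschitz functions $\rho_1,\rho_2,\rho_3$ with positive infima, and define
\begin{equation}\label{fc}
\begin{aligned}
\varpi_0&=\frac{y_0-r}{\delta},&
\varpi_1&=\frac{y_1-\frac\pi2\varpi_0}{(1-|\varpi_0|)\rho_1},\\
\varpi_2&=\frac{y_2-N_1(\varpi_1)}{\rho_2},&
\varpi_3&=\frac{y_3-N_2(\varpi_2)}{\rho_3},\qquad u=N_3(\varpi_3),
\end{aligned}
\end{equation}
where, for $|s|<1$,
\[
N_1(s)=N_3(s)=\frac{s}{1-s^2}\sin\frac1{1-s^2},\qquad N_2(s)=-\frac{s}{1-s^2}.
\]
We have $\varpi_0(0)=0$. Hence, for any initial state, $\rho_1(0),\rho_2(0),\rho_3(0)$ can be chosen successively so that
\begin{equation}\label{init}
|\varpi_i(0)|<1\qquad(i=1,2,3).
\end{equation}

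The recursive structure follows \cite{BR14,Guo}, and oscillating gains for unknown control directions are used in \cite{BIR21,ZY19}. The feature specific to our problem is $\varpi_1$. As $\varpi_0\to\pm1$, the funnel for $y_1$ contracts to $\pm\pi/2$, so that the entire flight speed becomes available for the correction.

The proof only uses that the $N_i$ are odd, continuously differentiable and satisfy
\begin{equation}\label{N}
\liminf_{s\uparrow1}b_iN_i(s)=-\infty,\qquad(b_1,b_2,b_3)=(-c_2,1,c_5).
\end{equation}
If the signs are known, one may therefore take $N_i(s)=-\sgn(b_i)s/(1-s^2)$.

\subsection{Stability Analysis}

We repeatedly use an elementary barrier argument.

\begin{lemma}\label{lem:barrier}
Let $w$ be locally absolutely continuous with $w(0)\le a$. Suppose that, for some $\eta>0$, we have $\dot w\le0$ almost everywhere on the set where $a<w<a+\eta$. Then $w\le a$.
\end{lemma}

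\begin{proof}
Otherwise $w$ attains some value in $(a,a+\eta)$, for the first time at $t_1$, say. Let $t_0<t_1$ be the last preceding time with $w(t_0)=a$. Integration over $[t_0,t_1]$ gives $w(t_1)\le a$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Consider \eqref{plant} under Assumptions~\ref{as:plant}--\ref{as:ref}, with an arbitrary fixed initial state.
\begin{itemize}
\item[(i)] Suppose that the trade-off condition holds, and apply \eqref{fc} with \eqref{init}. Then, for every admissible disturbance, the closed loop has a unique maximal solution, and it satisfies (O1) and (O2). There are $\varepsilon_i\in(0,1)$, independent of the disturbance, with $|\varpi_i(t)|\le\varepsilon_i$ for all $t\ge0$ and $i=0,1,2,3$. If $\rho_1\le\pi/2$, then also $|y_1|<\pi/2$.
\item[(ii)] Let $D_1>0$. Suppose that for every admissible disturbance some input, which may depend on the whole disturbance, achieves (O1) and (O2). Then the trade-off condition holds.
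\end{itemize}
\end{theorem}

\begin{proof}
Steps 1--4 prove (i), and Steps 5--6 prove (ii).

\step{1} We show existence of a solution. The inequalities $|\varpi_i|<1$, imposed successively, define a relatively open set $\mathcal D\subset[0,\infty)\times\R^4$ which contains the initial point. On $\mathcal D$ the closed-loop vector field is measurable in $t$, locally Lipschitz in the state and locally essentially bounded. By Carath\'eodory's theorem there is a unique maximal solution on some interval $[0,t_f)$. If $t_f<\infty$, its graph lies in no compact subset of $\mathcal D$.

\step{2} We bound $\varpi_0$. Choose $\varepsilon_0\in(0,1)$ with
\[
(1-\varepsilon_0)\big(\tfrac\pi2+\|\rho_1\|_\infty\big)\le\arccos\mu .
\]
Let $\sigma\in\{-1,1\}$. Whenever $\sigma\varpi_0>\varepsilon_0$, \eqref{fc} gives
\[
\big|y_1-\sigma\tfrac\pi2\big|=(1-|\varpi_0|)\,\big|\rho_1\varpi_1-\sigma\tfrac\pi2\big|\le\arccos\mu .
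\]
Then $\sigma\sin y_1=\cos(y_1-\sigma\pi/2)\ge\mu$, and $\sigma\dot\varpi_0\le0$ by \eqref{edot}. Lemma~\ref{lem:barrier} yields $|\varpi_0|\le\varepsilon_0$. Moreover, $|\dot\varpi_0|\le2V/\delta$.

\step{3} We bound $\varpi_1,\varpi_2,\varpi_3$ by induction. Write $y_i=a_i+h_i\varpi_i$, where
\[
a_1=\tfrac\pi2\varpi_0,\quad h_1=(1-|\varpi_0|)\rho_1,\qquad a_i=N_{i-1}(\varpi_{i-1}),\quad h_i=\rho_i\quad(i=2,3).
\]
Let $i\in\{1,2,3\}$, and suppose that $|\varpi_j|\le\varepsilon_j$ and $\dot\varpi_j$ is bounded for all $j<i$. Then, for $1\le j\le i$, the functions $a_j,h_j$ are bounded and Lipschitz with $\inf h_j>0$. In particular, $y_1,\dots,y_i$ are bounded.

In the equation for $\dot y_i$ insert $y_{i+1}=N_i(\varpi_i)+\rho_{i+1}\varpi_{i+1}$ if $i<3$, and $u=N_3(\varpi_3)$ if $i=3$. Since $h_i\dot\varpi_i=\dot y_i-\dot a_i-\dot h_i\varpi_i$, we obtain
\begin{equation}\label{ind}
|h_i\dot\varpi_i-b_iN_i(\varpi_i)|\le C_i
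\end{equation}
for some constant $C_i$. By \eqref{N} there is $\varepsilon_i\in(|\varpi_i(0)|,1)$ with $b_iN_i(\varepsilon_i)<-C_i$. As $N_i$ is continuous and odd, Lemma~\ref{lem:barrier} applies to $\pm\varpi_i$ and gives $|\varpi_i|\le\varepsilon_i$. Then \eqref{ind} bounds $\dot\varpi_i$, which completes the induction. All constants depend on the disturbance only through $D_0,\dots,D_3$.

\step{4} We show that $t_f=\infty$. Otherwise the graph lies in the set where $0\le t\le t_f$ and $|\varpi_i|\le\varepsilon_i$ for all $i$. This subset of $\mathcal D$ is a continuous image of a compact box, which contradicts Step~1. Now (O1) and (O2) follow from Steps 2 and 3. The last claim in (i) follows from $|y_1|\le\frac\pi2|\varpi_0|+(1-|\varpi_0|)\rho_1\varepsilon_1$.

\step{5} We show that $\Delta_1$ prevents the RV from using its full speed. Consider the two disturbances
\[
\Delta_0=\pm D_0,\qquad\Delta_1(t)=D_1(-1)^{\lfloor t\rfloor},\qquad\Delta_2=\Delta_3=0,
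\]
and let $y^\pm$ be corresponding solutions which satisfy (O1) and (O2). By \eqref{plant} and (O2), the components $y_1^\pm,y_2^\pm$ have a common Lipschitz constant $K>0$. Fix $h\in(0,\frac12]$ with $|c_2|Kh\le D_1$. For either solution and every integer $n\ge1$,
\[
|y_1(n+h)-2y_1(n)+y_1(n-h)|=\Big|\int_0^h\big(\dot y_1(n+s)-\dot y_1(n+s-h)\big)\,ds\Big|\ge2D_1h-|c_2|Kh^2\ge D_1h .
\]
Hence the range of $y_1$ on $I_n=[n-\frac12,n+\frac12]$ has length at least $D_1h/2$. Therefore
\[
\int_{I_n}(1-|\sin y_1|)\,dt\ge\frac1K\int_{I_n}(1-|\sin y_1|)\,|\dot y_1|\,dt\ge\frac1K\min_{x\in\R}\int_x^{x+D_1h/2}(1-|\sin\theta|)\,d\theta=:\kappa>0 .
\]
An interval $[s,t]\subset[0,\infty)$ contains at least $(t-s-2)^+$ of the intervals $I_n$. With $g(T)=(V-D_0)T-V\kappa(T-2)^+$ it follows that
\begin{equation}\label{speed}
y_0^-(t)-y_0^-(s)\le g(t-s),\qquad y_0^+(t)-y_0^+(s)\ge-g(t-s)\qquad(0\le s\le t).
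\end{equation}

\step{6} We derive \eqref{T}. By (O1) and $\inf\rho>0$ there is $\delta>0$ with $|y_0^\pm-\zr|\le\rho-2\delta$. Thus \eqref{speed} implies, for $0\le s\le t$,
\[
|\zr(t)-\zr(s)|\le g(t-s)+\rho(t)+\rho(s)-4\delta,\qquad|\zr(t)-y_0(0)|\le g(t)+\rho(t)-2\delta .
\]
The first inequality shows that $g$ is bounded below, so $V\kappa\le V-D_0$. Put $\gamma=\min\{V\kappa,\delta/2\}$ and $L=V-D_0-\gamma\in[0,V-D_0)$. Then $g(T)\le LT+2\gamma\le LT+\delta$, and \eqref{T} follows.
\end{proof}

For $D_1=0$, Step~6 with $\kappa=0$ still gives \eqref{T} with $L=V-D_0$, so only this limiting value of $L$ is left undecided.

Every reference and funnel admitted in \cite[Thm.~1]{Guo} is covered by Theorem~\ref{thm:main}. Indeed, assume \eqref{old} and let $q=(y_0(0)-\zr(0))/\rho(0)\in(-1,1)$. Then $r=\zr+q\rho$ is a guide path with $L=\mu_0V-D_0$ and $\delta=(1-|q|)\inf\rho$.

The independence of signs is a further difference, because the controller of \cite{Guo} implicitly needs $c_2<0$. In the notation of that paper, $y_2=e_2+\ddot z_{\rm ref}-k_1\varpi_1$. Hence $\dot e_1$ equals $c_2k_1\varpi_1$ plus terms which are bounded independently of $e_1(0)$. If $c_2>0$ and $\varpi_1(0)$ is close to $1$, then $\dot\varpi_1$ stays above a positive constant, and the solution cannot be global. No result of \cite{Guo} is used in our proofs.

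\section{POSITION FEEDBACK DESIGN}\label{sec:position}

\subsection{Linear Control Law}

We now drop the measurements of $y_1,y_2,y_3$. They cannot be recovered by differentiating $y_0$, since $\dot y_0$ determines $\sin y_1$ only up to an error $D_0/V$, which may be close to one. Nevertheless, a triple lead compensator suffices. For $k\ne0$ and $\lambda,\tau>0$ let
\begin{equation}\label{lin}
\tau\dot\xi_i=\xi_{i-1}-\xi_i,\quad\xi_i(0)=0\quad(i=1,2,3),\qquad\xi_0=e,\qquad u=k\Big(\frac{d}{dt}+\lambda\Big)^3\xi_3 .
\end{equation}
The first three derivatives of $\xi_3$ are linear combinations of $\xi_0,\dots,\xi_3$, so no measurement is differentiated. The transfer function from $e$ to $u$ is $k(s+\lambda)^3/(\tau s+1)^3$. We use the constants
\[
b=-c_2c_5,\quad\Omega=|bk|V,\quad c=\max\{|c_2|,|c_4|\},\quad W=\max\{1,|c_2|\}\,(|c_1|+|c_3|+D_1+D_2+D_3).
\]

\subsection{Stability Analysis}

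The idea is to regard the closed loop as a phase-locked loop, in which the sine of the kinematics acts as the phase detector. We split it into a perturbed Adler equation \cite{Adler} and a slower linear system with the scaling of a high-gain observer \cite{KP14}. The numerical constants are not optimized.

\begin{theorem}\label{thm:lin}
Let Assumption~\ref{as:plant} hold, and let $r$ be $L$-Lipschitz with $r(0)=y_0(0)$ and $\mu=(L+D_0)/V<1$. Suppose that
\begin{align}
\lambda&\ge\max\big\{1,\ W,\ |c_2y_2(0)|,\ |c_2y_3(0)|,\ 96c,\ \sqrt{c\,\Omega}\big\},\label{condA}\\
\nu&:=\mu+6\Omega\tau+2700\lambda/\Omega<1.\label{condB}
\end{align}
Then, for every admissible disturbance and either sign of $bk$, the closed loop \eqref{plant}, \eqref{lin} with $e=y_0-r$ has a unique global solution. The signals $y_2,y_3,\xi_1,\xi_2,\xi_3$ are bounded, and
\begin{equation}\label{bounds}
|e|\le\frac{700V}{\Omega},\qquad|u|\le\frac{9\Omega}{|b|\tau^2},\qquad|y_1-y_1(0)|<8 .
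\end{equation}
If $bk>0$ and $|y_1(0)|<\pi/2$, then also $|y_1|\le\max\{|y_1(0)|,\arcsin\nu\}+6\Omega\tau$.
\end{theorem}

\begin{proof}
The closed loop is globally Lipschitz in the state, so its solution is unique and global.

\step{1} We estimate the filter. By \eqref{edot}, $|\dot e|\le2V$, whatever the attitude is. The functions $v_i=\dot\xi_i$ satisfy $\tau\dot v_i=v_{i-1}-v_i$ and $v_i(0)=0$ for $i=1,2,3$. Hence $|v_i|\le2V$. Put $F=bk\xi_3$. From
\[
e-\xi_3=\tau(v_1+v_2+v_3),\qquad\tau\ddot\xi_3=v_2-v_3,\qquad\tau^2\xi_3^{(3)}=v_1-2v_2+v_3
\]
we obtain
\begin{equation}\label{filter}
|bke-F|\le6\Omega\tau,\qquad|\dot F|\le2\Omega,\qquad|\ddot F|\le4\Omega/\tau,\qquad|F^{(3)}|\le8\Omega/\tau^2 .
\end{equation}
These estimates do not use \eqref{condA} or \eqref{condB}.

\step{2} We change coordinates. The variables $\vartheta=y_1-y_1(0)$, $x_2=-c_2y_2$ and $x_3=-c_2y_3$ satisfy
\begin{equation}\label{chain}
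\dot\vartheta=x_2+w_1,\qquad\dot x_2=x_3+c_2x_2+w_2,\qquad\dot x_3=c_4x_2+bu+w_3 .
\end{equation}
Here $w_1=\Delta_1-c_1$, $w_2=-c_2(c_1+\Delta_2-\Delta_1)$ and $w_3=-c_2(c_3+\Delta_3)$, so that $|w_i|\le W$. Define
\[
\zeta_1=\vartheta-F,\qquad\zeta_2=\frac{x_2-\dot F-3\lambda F}{\lambda},\qquad\zeta_3=\frac{x_3-\ddot F-3\lambda\dot F-3\lambda^2F}{\lambda^2}.
\]
Since $bu=F^{(3)}+3\lambda\ddot F+3\lambda^2\dot F+\lambda^3F$, we find
\begin{equation}\label{zeta}
\dot\zeta_1=\lambda(\zeta_2+3F)+q_1,\qquad\dot\zeta_2=\lambda(\zeta_3+3F)+q_2,\qquad\dot\zeta_3=\lambda F+q_3,
\end{equation}
where $q=\big(w_1,\,(c_2x_2+w_2)/\lambda,\,(c_4x_2+w_3)/\lambda^2\big)^\top$. Substituting $F=\vartheta-\zeta_1$ gives
\[
\dot\zeta=\lambda(A\zeta+B\vartheta)+q,\qquad
A=\begin{pmatrix}-3&1&0\\-3&0&1\\-1&0&0\end{pmatrix},\qquad
B=\begin{pmatrix}3\\3\\1\end{pmatrix}.
\]
We use the maximum norm and its induced matrix norm. The matrix $Q=A+I$ satisfies $\|Q\|=5$, $\|Q^2\|=6$ and $Q^3=0$. Hence
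\[
\|e^{At}\|\le e^{-t}(1+5t+3t^2)\le4,\qquad\int_0^\infty\|e^{At}\|\,dt\le12 .
\]

\step{3} We bound $\zeta$ on any interval $[0,T]$ on which $|\vartheta|\le8$. Let $Z=\max_{[0,T]}\|\zeta\|$. Then $|F|\le8+Z$. From $x_2=\lambda\zeta_2+\dot F+3\lambda F$ and $\lambda\ge1$ we get
\[
\|q\|\le W+c\,(4Z+24+2\Omega/\lambda).
\]
As $F,\dot F,\ddot F$ vanish at $t=0$, \eqref{condA} gives $\|\zeta(0)\|\le1$. Variation of constants and \eqref{condA} yield
\[
Z\le4+12\cdot24+\frac{12W}{\lambda}+\frac{12c}{\lambda}(4Z+24)+\frac{24c\,\Omega}{\lambda^2}\le331+\frac Z2 .
\]
Together with \eqref{zeta}, this shows that on $[0,T]$
\begin{equation}\label{slow}
\|\zeta\|\le662,\qquad|F|\le670,\qquad|\dot\zeta_1|\le(662+2010+1)\lambda\le2700\lambda .
\end{equation}

\step{4} We show that $|\vartheta|$ never reaches $8$. Introduce the phase
\[
\phi=y_1+bke-F=y_1(0)+\zeta_1+bke .
\]
Then $\phi(0)=y_1(0)$, and $|\phi-y_1|\le6\Omega\tau<1$ by \eqref{filter} and \eqref{condB}. With $\sigma=\sgn(bk)$, \eqref{edot} and \eqref{slow} give on $[0,T]$
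\begin{equation}\label{adler}
\dot\phi=\Omega\big(-\sigma\sin\phi+p(t)\big),\qquad|p|\le\mu+6\Omega\tau+2700\lambda/\Omega=\nu<1 .
\end{equation}
Choose $a_+\in[\phi(0),\phi(0)+2\pi)$ and $a_-\in(\phi(0)-2\pi,\phi(0)]$ with $\sigma\sin a_\pm=\pm1$. Lemma~\ref{lem:barrier}, applied to $\pm\phi$, gives $a_-\le\phi\le a_+$. Hence $|\vartheta|\le2\pi+1<8$ on $[0,T]$. So there is no first time with $|\vartheta|=8$, and \eqref{slow} and \eqref{adler} hold on $[0,\infty)$.

\step{5} We collect the bounds. By \eqref{filter} and \eqref{slow} we have $|bke|\le671$, which proves the bound on $e$. The $\xi_i$ are then bounded by \eqref{lin}, and $x_2,x_3$ by the definition of $\zeta$. Condition \eqref{condB} implies $670\lambda\le\Omega$ and $\lambda\tau\le1/16200$. Thus
\[
|bu|\le\frac{8\Omega}{\tau^2}+\frac{12\lambda\Omega}{\tau}+6\lambda^2\Omega+670\lambda^3\le\frac{\Omega}{\tau^2}\big(8+12\lambda\tau+7\lambda^2\tau^2\big)\le\frac{9\Omega}{\tau^2}.
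\]
For the last claim, apply Lemma~\ref{lem:barrier} to $\pm\phi$ with $a=\max\{|y_1(0)|,\arcsin\nu\}<\pi/2$, using \eqref{adler} with $\sigma=1$.
\end{proof}

The hypotheses can always be met. The choice
\begin{equation}\label{family}
(\lambda,k,\tau)=(n^2,\,n^3,\,n^{-4})
\end{equation}
gives $\Omega=|b|Vn^3$, so \eqref{condA}, \eqref{condB} and $700V/\Omega<\delta$ hold for all large $n$. Hence, for $D_1>0$, Theorem~\ref{thm:main}(ii) shows that \emph{whenever (O1) and (O2) can be achieved for all admissible disturbances, they can be achieved by a linear time-invariant feedback of $y_0-r$.} For $bk<0$ the objective is met, but the RV may reverse its direction of flight. In applications one should therefore take $bk>0$.

\subsection{Self-tuning Control Law}

The parameter $n$ can be found on line by switching at error thresholds, in the spirit of \cite{MD91}. Let $r$ be a guide path, $t_1=0$ and $n_1=1$. Stage $j$ starts at $t_j$ and runs as follows.
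\begin{itemize}
\item Reset $\xi_1,\xi_2,\xi_3$ to zero. Apply \eqref{lin} with $\xi_0=e-e(t_j)$ and the parameters \eqref{family} for $n=n_j$.
\item End the stage at the first time $t_{j+1}$ with $|e(t_{j+1})-e(t_j)|=2^{-j-1}\delta$, if there is one. Then put $n_{j+1}=\exp(n_j+t_{j+1}^2)$.
\end{itemize}
This controller uses only $y_0$, $r$, $\delta$ and a clock. We also consider a variant with a \emph{turn alarm}, in which a stage ends as well when $|y_1(t)-y_1(t_j)|$ reaches $8$.

\begin{theorem}\label{thm:switch}
Let Assumptions~\ref{as:plant}--\ref{as:ref} and the trade-off condition hold, and let $y_1(0),y_2(0),y_3(0)$ be arbitrary. For every admissible disturbance, the self-tuning controller switches finitely often, achieves (O1) and produces a bounded input. The variant with the turn alarm achieves (O2) in addition.
\end{theorem}

\begin{proof}
Steps 1 and 2 apply to both variants.

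\step{1} We bound the state at the switching times. Each stage has positive length by continuity, and no solution escapes within a stage. Summing the thresholds gives $|e|\le\delta/2$. In stage $j$ we have $|\xi_3|\le\delta$, so \eqref{filter} yields
\[
|u|\le n_j^3\big(8Vn_j^8+12Vn_j^6+6Vn_j^4+\delta n_j^6\big)\le(26V+\delta)\,n_j^{11}.
\]
The vector $X=(y_1,x_2,x_3)^\top$ solves the linear system \eqref{chain}, and $n_j$ increases with $j$. Hence, for some $C$ independent of $j$,
\[
\|X(t_{j+1})\|\le C\exp(Ct_{j+1})\,n_j^{11}\le C\exp(C^2/4)\,n_j^{11}\exp(-n_j)\,n_{j+1}.
\]
Thus $\|X(t_j)\|\le C'n_j$ for every stage that is reached, with $C'$ independent of $j$.

\step{2} We show that some stage never ends. We have $n_j\ge2^{j-1}$, and $\lambda=n_j^2$ in stage $j$. By Step~1 there is $J$ such that stage $J$, if it is reached, satisfies \eqref{condA} and \eqref{condB} with initial time $t_J$, as well as $700/(|b|n_J^3)<2^{-J-1}\delta$. Apply Theorem~\ref{thm:lin} from time $t_J$ to the path $r+e(t_J)$. By \eqref{bounds}, neither the error threshold nor the alarm is reached. So there are at most $J$ stages, the solution is global, $u$ is bounded and (O1) holds.

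\step{3} We prove (O2) for the variant with the alarm. Since the last stage never ends, $y_1$ is bounded. The system \eqref{chain} is observable from $y_1$. By output injection it can be written as an exponentially stable linear system driven by the bounded signals $y_1,u,w_1,w_2,w_3$. Hence $X$ is bounded.
\end{proof}

Some signal besides the position is needed for the last assertion.

\begin{proposition}\label{prop:no}
Let $y_1(0)=0$, $\Delta_0(t)=\frac V4(-1)^{\lfloor t\rfloor}$ and $\Delta_1=\Delta_2=\Delta_3=0$. Let $u$ be an input for which $y_0,\dots,y_3$ are bounded. Then there are bounded disturbances $\tilde\Delta_i$ with $\|\tilde\Delta_0\|_\infty<V$ under which the same initial state and input produce the same position $y_0$, but an unbounded deflection angle.
\end{proposition}

\begin{proof}
\step{1} We show that $p=\dot y_0$ takes both signs persistently. This function is bounded, is $K$-Lipschitz on each interval $(n,n+1)$ for some $K>0$, and has a jump of size $V/2$ at each integer $n\ge1$. Hence $\int_{n-1/2}^{n+1/2}|p|\,dt\ge m$ for some $m>0$ independent of $n$. Since $y_0$ is bounded, the time averages of $p^+$ and $(-p)^+$ both have lower limit at least $m/2$. So $p$ and $-p$ each exceed $m/4$ at arbitrarily late noninteger times.

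Put $a=m/8$. It follows that there are disjoint intervals $J_1<J_2<\cdots$ in $(0,\infty)$, each of length $\min\{1/2,a/K\}$, such that $p\le-a$ on $J_i$ for odd $i$ and $p\ge a$ on $J_i$ for even $i$.

\step{2} We insert a half turn on each $J_i$. The function $\chi=\arcsin(\frac12\sin y_1)$ is Lipschitz with $|\chi|\le\pi/6$. Let $\chi_i=i\pi+(-1)^i\chi$, so that $\sin\chi_i=\sin\chi$. Define $\tilde y_1=\chi_0$ before $J_1$, and $\tilde y_1=\chi_i$ between $J_i$ and $J_{i+1}$. On $J_i$ put $\tilde y_1=(1-\ell)\chi_{i-1}+\ell\chi_i$, where $\ell$ increases linearly from $0$ to $1$. Then $\tilde y_1$ is Lipschitz and unbounded, and $\tilde y_1(0)=0$. On $J_i$ we have $\sin\tilde y_1\in[\sin\chi,1]$ for odd $i$, and $\sin\tilde y_1\in[-1,\sin\chi]$ for even $i$.

Set
\[
\tilde\Delta_0=p+V\sin\tilde y_1,\qquad\tilde\Delta_1=\tilde\Delta_2=\dot{\tilde y}_1-\dot y_1,\qquad\tilde\Delta_3=0 .
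\]
These functions are bounded, and $(y_0,\tilde y_1,y_2,y_3)$ solves \eqref{plant} with them and the input $u$. Outside the $J_i$ we have $\tilde\Delta_0=\Delta_0-\frac V2\sin y_1\in[-\frac{3V}4,\frac{3V}4]$. On $J_i$ we have $-\frac{3V}4\le\tilde\Delta_0\le V-a$ for odd $i$, and $a-V\le\tilde\Delta_0\le\frac{3V}4$ for even $i$. Hence $\|\tilde\Delta_0\|_\infty<V$.
\end{proof}

For $\zr=0$ and zero initial state, the single controller \eqref{fc} with $r=0$ and $\delta=\inf\rho$ achieves (O1) and (O2) for all bounded disturbances with $\|\Delta_0\|_\infty<V$. By Proposition~\ref{prop:no}, no deterministic controller which measures only $y_0$ can do so, even if it knows the model.

\section{INPUT CONSTRAINTS}\label{sec:sat}

We now impose $|u|\le M$. For the lower bound we need the fact that the RV cannot fly a corner, not even by spinning rapidly.

\begin{lemma}\label{lem:corner}
For every $\gamma>0$ there is $\eta>0$ with the following property. Let $\theta\in C^2[-1,1]$, with $\theta''$ absolutely continuous and $|\theta'''|\le\eta(1+|\theta'|+|\theta''|)$. Then, for all $a\in\R$,
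\[
\max_{|s|\le1}\Big|\int_0^s\sin\theta(x)\,dx-as-\gamma|s|\Big|\ge\eta .
\]
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $(\theta_n,a_n)$ for $\eta=1/n$, and we may assume $\theta_n(0)\in[0,2\pi]$. The $a_n$ are bounded. Along a subsequence, $S_n(s)=\int_0^s\sin\theta_n\,dx$ therefore converges to a function $as+\gamma|s|$, which is not differentiable at $0$.

Let $R_n=1+|\theta_n'(0)|+|\theta_n''(0)|$. Gronwall's inequality gives $\|\theta_n'\|_\infty+\|\theta_n''\|_\infty=O(R_n)$, and so $\|\theta_n'''\|_\infty=o(R_n)$. If $R_n$ has a bounded subsequence, then a further subsequence of $\theta_n$ converges uniformly to a polynomial. The limit of $S_n$ is then smooth, a contradiction.

If $R_n\to\infty$, then a subsequence of $\theta_n'/R_n$ converges uniformly to a nonzero affine function. On every closed interval without a zero of this function,
\[
\int\sin\theta_n\,dx=\Big[-\frac{\cos\theta_n}{\theta_n'}\Big]-\int\frac{\theta_n''\cos\theta_n}{(\theta_n')^2}\,dx=O(1/R_n).
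\]
As there is at most one zero and $|\sin\theta_n|\le1$, we get $S_n\to0$, again a contradiction.
\end{proof}

\begin{theorem}\label{thm:sat}
Let Assumption~\ref{as:plant} hold.
\begin{itemize}
\item[(i)] Let $r$ and $\mu<1$ be as in Theorem~\ref{thm:lin}, and choose
\[
\Omega=\frac{\big((1-\mu)^2|b|M\big)^{1/3}}{15},\qquad|k|=\frac{\Omega}{|b|V},\qquad\lambda=\frac{(1-\mu)\Omega}{8100},\qquad\tau=\frac{1-\mu}{18\,\Omega}.
\]
If \eqref{condA} holds, which is the case for all large $M$, then for every admissible disturbance the controller \eqref{lin} achieves (O2) with
\[
|u|\le M,\qquad|y_0-r|\le10500\,V\big((1-\mu)^2|b|M\big)^{-1/3}.
\]
If $r$ is a guide path and the last bound is less than $\delta$, then (O1) holds as well.
\item[(ii)] Let $D_0>0$, let $\zr$ have a uniformly continuous derivative, and let $\Delta_0(t)=D_0(-1)^{\lfloor t\rfloor}$ and $\Delta_1=\Delta_2=\Delta_3=0$. There is $\kappa_0>0$, depending only on $D_0/V$, such that for all large $M$, every initial state and every measurable input with $|u|\le M$ give
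\[
\limsup_{t\to\infty}|y_0(t)-\zr(t)|\ge\kappa_0\,V(|b|M)^{-1/3}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\step{1} We prove (i). The parameters give $\nu=\mu+\frac23(1-\mu)<1$. Since $\lambda$ is proportional to $\Omega$, \eqref{condA} holds for large $M$. The claims follow from \eqref{bounds}, because $9\Omega/(|b|\tau^2)=\frac{2916}{3375}M$.

\step{2} We prove (ii). Take $\eta$ from Lemma~\ref{lem:corner} for $\gamma=D_0/V$, and put $T=(\eta/(2|b|M))^{1/3}$. For the given disturbance, \eqref{chain} implies
\[
y_1^{(3)}=c_2\ddot y_1+c_4\dot y_1+bu+c_1c_4-c_2c_3 .
\]
Let $M$ be so large that $T<1$, $cT\le\eta$, $|c_1c_4-c_2c_3|\le|b|M$, and $\dot z_{\rm ref}$ varies by at most $V\eta/2$ on intervals of length $T$. For every even integer $t_0\ge2$, the function $\theta(s)=y_1(t_0+Ts)$ then satisfies the hypothesis of Lemma~\ref{lem:corner}. The error $E=y_0-\zr$ obeys, for $|s|\le1$,
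\[
E(t_0+Ts)-E(t_0)=-VT\Big(\int_0^s\sin\theta\,dx+\frac{\dot z_{\rm ref}(t_0)}{V}\,s-\gamma|s|\Big)+R(s),\qquad|R(s)|\le\frac{VT\eta}{2}.
\]
By Lemma~\ref{lem:corner}, the left side has modulus at least $VT\eta/2$ for some $s$. Hence $|E|\ge VT\eta/4$ somewhere in $[t_0-T,t_0+T]$. Letting $t_0\to\infty$ proves the claim with $\kappa_0=\frac\eta4(\eta/2)^{1/3}$.
\end{proof}

Suppose that $D_0>0$, that $\dot z_{\rm ref}$ is uniformly continuous and that $\|\dot z_{\rm ref}\|_\infty+D_0<V$. Then (i) applies to $r(t)=\zr(t)+(y_0(0)-\zr(0))(1-t/t_*)^+$ for large $t_*$, and this path eventually equals $\zr$. Hence the optimal worst-case steady-state error is of exact order $M^{-1/3}$ as $M\to\infty$. Linear position feedback attains this order. Neither full state information nor advance knowledge of the disturbance improves it.

\section{EXAMPLES}\label{sec:examples}

We evaluate the trade-off condition by hand in two cases.

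First consider a lateral displacement by $H>0$ in a funnel of constant radius $\rho$, with $D_0<V$ and $D_1>0$. Let $\zr=y_0(0)$ up to time $t_a$, let $\zr$ increase linearly by $H$ on $[t_a,t_a+T]$, and let it be constant afterwards. Then \eqref{T} reads $(H-LT)^+\le2\rho-2\delta$ and $(H-L(t_a+T))^+\le\rho-\delta$. By Theorem~\ref{thm:main}, the maneuver can be flown under all admissible disturbances if, and only if,
\[
H<(V-D_0)T+\rho+\min\{\rho,\ (V-D_0)t_a\}.
\]
In particular, the reference may temporarily move faster than the RV itself.

Next consider the scenario of \cite[Sec.~IV]{Guo}, for which \eqref{old} fails. There $V\approx1475$~m/s and $D_0=5/57.3$~m/s, the initial error is $-50$~m, and the funnel boundary starts as $198\exp(-t/4)+2$. The function $r(t)=\zr(t)-50(1-t)^+$ is a guide path with $L=\|\dot z_{\rm ref}\|_\infty+50$ and $\delta=\min\{100,\inf\rho\}$. So the trade-off condition holds for reference speeds up to $1400$~m/s. The straight segments of the planned path need about $50$~m/s, whereas \eqref{old} admits less than $1$~m/s. This calculation concerns the unconstrained rudder and does not certify the saturation level used in \cite{Guo}.

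\section{CONCLUSION}\label{sec:conclusion}

For the RV model \eqref{plant} with $D_1>0$, we characterized the references and funnels which can be tracked with bounded signals. Every such task is solved by a static funnel controller without knowledge of the control directions, and also by a suitably tuned linear position feedback. For $D_0>0$ and smooth references slower than $V-D_0$, the latter attains the optimal order of accuracy under a large rudder limit. The constants in Theorems~\ref{thm:lin} and~\ref{thm:sat} and the gain schedule in Theorem~\ref{thm:switch} are conservative. The exact feasibility region for a fixed, moderate rudder limit remains open.

\end{document}
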